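\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Popt}{\mathcal{P}_{\mathrm{opt}}}

\title{A Short Proof of the Non-Computability of the Optimizer
for Rate Distortion Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rate distortion function of a finite source is the minimum of mutual
information over all test channels that meet a distortion constraint. Huffmann
and Boche showed that, if both alphabets have at least two letters, no
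Banach-Mazur computable function selects a minimizing channel from computable
real input data.

This paper gives a short, self-contained proof. It uses one diagonal argument
and the fact that mutual information vanishes exactly under independence. The
proof applies when any computable source other than a point mass is fixed in
advance. It also applies when any computable distortion measure that admits a
positive rate is fixed. In both cases it also rules out approximating an
optimizer within any fixed row-wise $\ell_1$ error less than one.
\end{abstract}

\section{Introduction}

In lossy source coding, the least rate compatible with a given average
distortion is found by minimizing mutual information over test
channels~\cite{Berger,Cover}. The minimizing channel is of interest in its own
right, because random codebooks are drawn from its output distribution. It is
usually approached with the iteration of Blahut~\cite{Blahut}. One may ask
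whether any algorithm can deliver it with a guaranteed precision when the data
of the problem are computable real numbers.

For capacity achieving input distributions, Boche, Schaefer and Poor~\cite{BSP}
answered the corresponding question negatively. Lee, Boche and
Kutyniok~\cite{LBK} gave a general criterion, based on a jump of the optimizer
along a computable path of problems. Huffmann and Boche~\cite{HB} obtained the
negative answer for the rate distortion problem. Their main result
\cite[Corollary~1]{HB} rests on two theorems, for which we know of no other
earlier proof.

The first of them \cite[Theorem~5]{HB} fixes a source of full support and
assumes $|\Y|=|\X|+2$. Its proof solves the Lagrange conditions for a distortion
measure with two erasure symbols, estimates the root of a transcendental
equation, and uses majorization to control the erasure probability. The second
\cite[Theorem~6]{HB} fixes a distortion measure that admits a positive rate. Its
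proof normalizes the measure, finds a $2\times2$ pattern among its zeros, and
adjusts the source until the two reproduction letters of the pattern are tied at
the maximal distortion $D_{\max}$.

Here both theorems are derived from one lemma. At $D_{\max}$ an optimal channel
uses only the reproduction letters of least expected distortion. It is therefore
enough to make these letters change with the sign of a real parameter. For a
fixed source, rescaling one row of a distortion matrix does this, and no point of
positive rate has to be calculated. For a fixed distortion measure, we increase
the weight of one source letter until the initially best reproduction letter is
overtaken. We do not prescribe which letter overtakes it, so neither
normalization nor the pattern of zeros is needed. As a by-product, the first
theorem extends to all $|\Y|\geq2$ and to all computable sources other than point
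masses.

Two ingredients are borrowed. The idea of perturbing a tie at $D_{\max}$ comes
from \cite[Lemmas~6 and~9]{HB}, and it produces a jump of the kind studied
in~\cite{LBK}. The diagonal argument of Lemma~\ref{lem:sign} is the classical one
for recursively inseparable sets~\cite{Kleene}. Chernov and Chernov
\cite[Construction~1 and Theorem~7]{CC} use it in the same way for a linear
program in two variables. Both ingredients are proved below.

\section{Notation}

The source alphabet is $\X=\{0,\dots,K-1\}$ and the reproduction alphabet is
$\Y=\{0,\dots,L-1\}$. Throughout, $K\geq2$ and $L\geq2$. A source is a
probability distribution $P$ on $\X$. It is \emph{non-trivial} if it is not a
point mass. A test channel is a stochastic matrix $W=(W(y|x))$, and $(X,Y)$
denotes a pair with distribution $P(x)W(y|x)$. As in~\cite{HB}, the distance
between two matrices is
\[
  \|V-W\|=\max_{x\in\X}\sum_{y\in\Y}|V(y|x)-W(y|x)|.
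\]
We write $\mathbf{1}\{\cdot\}$ for the indicator of a condition.

\section{Prerequisites from Information Theory}

A distortion measure is a function $d:\X\times\Y\to[0,\infty)$. It is
\emph{normal} if each row $d(x,\cdot)$ contains a zero. An \emph{instance} is a
triple $(P,d,D)$ for which some channel satisfies $\E[d(X,Y)]\leq D$. Its rate is
\begin{equation}\label{eq:rd}
  R(D)=\min_{W:\ \E[d(X,Y)]\leq D} I(X;Y).
\end{equation}
The minimum exists by compactness, and $\Popt(P,d,D)$ denotes the set of channels
attaining it. Recall that $I(X;Y)\geq0$, with equality if and only if $X$ and $Y$
are independent \cite[Chapter~2]{Cover}.

\begin{definition}
For a source $P$ and a distortion measure $d$ put
\[
  c(y)=\sum_{x\in\X}P(x)d(x,y),\qquad D_{\max}(P,d)=\min_{y\in\Y}c(y).
\]
A letter $y$ attaining this minimum is a \emph{best letter} for $(P,d)$.
\end{definition}

The following standard observation is all we need to know about optimizers.

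\begin{lemma}\label{lem:zero}
If $W\in\Popt(P,d,D_{\max}(P,d))$ and $P(x)>0$, then $W(\cdot|x)$ is concentrated
on the best letters for $(P,d)$.
\end{lemma}
\begin{proof}
The channel that always outputs one fixed best letter meets the constraint and
has $I(X;Y)=0$. Hence $X$ and $Y$ are independent under $W$ as well. Thus
$W(\cdot|x)$ is the distribution of $Y$, and
\[
  \sum_{y}W(y|x)\,c(y)=\E[d(X,Y)]\leq\min_{y}c(y).
\]
This forces $W(y|x)=0$ whenever $c(y)$ exceeds the minimum.
\end{proof}

\section{Prerequisites from Computable Analysis}

\begin{definition}
A real sequence $(u_n)$ is \emph{computable} if some Turing machine produces, on
input $(n,k)$, a rational number $q_{n,k}$ with $|u_n-q_{n,k}|\leq2^{-k}$. A real
number is computable if the constant sequence with that value is. Vectors,
matrices and instances are treated entry by entry. A function is
\emph{Banach-Mazur computable} if it maps every computable sequence in its domain
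to a computable sequence.
\end{definition}

Computable sequences are closed under sums, differences, products, quotients with
non-zero denominators, and finite minima and maxima \cite[Chapter~0]{PR}. Every
Turing computable function is Banach-Mazur computable, since its algorithm can be
run on each term of a sequence.

\begin{lemma}\label{lem:sign}
There is a computable sequence $(t_n)$ in $[-\frac12,\frac12]$ with the following
property. For any $a<b$, no computable real sequence $(u_n)$ satisfies, for all
$n$,
\begin{equation}\label{eq:gap}
  t_n<0\ \Longrightarrow\ u_n\leq a,\qquad\qquad
  t_n>0\ \Longrightarrow\ u_n\geq b.
\end{equation}
\end{lemma}
\begin{proof}
Run the $n$-th Turing machine on input $n$. If it halts at step $m\geq1$, put
$t_n=2^{-m}$ if the output is $0$ and $t_n=-2^{-m}$ otherwise. If it never halts,
put $t_n=0$. After simulating $k$ steps we either know $t_n$ or know that
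$|t_n|<2^{-k}$. So $(t_n)$ is computable.

Suppose that a computable $(u_n)$, with approximations $q_{n,k}$,
satisfies~\eqref{eq:gap}. Fix $k$ and a rational $r$ with
$a+2^{-k}<r<b-2^{-k}$. Consider the machine that on input $n$ outputs $1$ if
$q_{n,k}>r$ and $0$ otherwise. It always halts. It outputs $1$ whenever $t_n>0$,
and $0$ whenever $t_n<0$. But if $n$ is the index of this machine, then output
$0$ means $t_n>0$ and output $1$ means $t_n<0$. Either case is a contradiction.
\end{proof}

The sequence $(t_n)$ is fixed for the rest of the paper.

\section{Main Results and Discussion}

Let $0\leq\alpha<1$. An \emph{$\alpha$-selector} on a set of instances is a
function $F$ that assigns to each of them a real matrix with
\[
  \|F(P,d,D)-W\|\leq\alpha\quad\text{for some }W\in\Popt(P,d,D).
\]
The functions $F_{\mathrm{opt}}$ of~\cite{HB} are the $0$-selectors. The main
result of that paper is the case $\alpha=0$ of the following statement.

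\begin{corollary}\label{cor:main}
Let $|\X|\geq2$, $|\Y|\geq2$ and $0\leq\alpha<1$. No $\alpha$-selector on the
computable instances with non-trivial source is Banach-Mazur computable. In
particular, none is Turing computable.
\end{corollary}

A restriction of a Banach-Mazur computable function is Banach-Mazur computable.
So the corollary follows from Theorem~\ref{thm:source} below by fixing the source.
That theorem and its counterpart for a fixed distortion measure both come from
the next lemma.

\begin{lemma}\label{lem:switch}
Let $(P_n,d_n)$ be a computable sequence of sources and distortion measures, and
let $x_0\in\X$ satisfy $P_n(x_0)>0$ for all $n$. Suppose that a set
$\B\subset\Y$ contains every best letter for $(P_n,d_n)$ when $t_n>0$, and no
best letter when $t_n<0$. Then the instances $(P_n,d_n,D_{\max}(P_n,d_n))$ form a
computable sequence, and no $\alpha$-selector with $\alpha<1$ maps it to a
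computable sequence.
\end{lemma}
\begin{proof}
The instances form a computable sequence because $D_{\max}$ is a finite minimum
of sums of products. Let $V_n$ be the value of an $\alpha$-selector at the $n$-th
instance, and put
\[
  u_n=\sum_{y\in\B}V_n(y|x_0)-\sum_{y\notin\B}V_n(y|x_0).
\]
With an optimal channel in place of $V_n$, this expression equals $1$ if $t_n>0$
and $-1$ if $t_n<0$, by Lemma~\ref{lem:zero}. Hence \eqref{eq:gap} holds with
$a=\alpha-1$ and $b=1-\alpha$. By Lemma~\ref{lem:sign}, $(u_n)$ is not
computable, so neither is $(V_n)$.
\end{proof}

We first let the algorithm depend on the source. The next theorem contains
\cite[Theorem~5]{HB}.

\begin{theorem}\label{thm:source}
Let $|\X|\geq2$, $|\Y|\geq2$ and $0\leq\alpha<1$. Fix a computable non-trivial
source $P$. No $\alpha$-selector on the computable instances with source $P$ is
Banach-Mazur computable, even if only normal distortion measures are admitted.
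\end{theorem}
\begin{proof}
Label the source letters so that $p=P(0)$ lies in $(0,1)$. Define a computable
sequence of normal distortion measures by
\[
  d_n(x,y)=
  \begin{cases}
    (1+t_n)/p, & x=0,\ y\neq0,\\
    1/(1-p),   & x\neq0,\ y=0,\\
    0,         & \text{otherwise.}
  \end{cases}
\]
Then $c(0)=1$, and $c(y)=1+t_n$ for $y\neq0$. Lemma~\ref{lem:switch} applies with
$P_n=P$, $x_0=0$ and $\B=\{0\}$.
\end{proof}

We now let the algorithm depend on the distortion measure instead. The next
theorem contains \cite[Theorem~6]{HB}.

\begin{theorem}\label{thm:dist}
Let $|\X|\geq2$, $|\Y|\geq2$ and $0\leq\alpha<1$. Fix a computable distortion
measure $d$ such that some instance $(P,d,D)$ has positive rate. No
$\alpha$-selector on the computable instances with distortion measure $d$ is
Banach-Mazur computable, even if only sources of full support are admitted.
\end{theorem}
\begin{proof}
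Let $y_0$ minimize the column sum $\sum_x d(x,y)$. If $y_0$ minimized every row
of $d$, the channel with constant output $y_0$ would have the least possible
distortion for every source, and all rates would be zero. So there is a row $x_0$
that $y_0$ does not minimize. Put
\[
  g(y)=\sum_{x}\bigl(d(x,y)-d(x,y_0)\bigr)\geq0,\qquad
  h(y)=d(x_0,y_0)-d(x_0,y).
\]
Then $\B=\{y:h(y)>0\}$ is not empty. Since $d$ is fixed, $x_0$, $y_0$ and $\B$
are finite data that can be written into a program. Thus
\[
  s^*=\min_{y\in\B}\frac{g(y)}{h(y)}\geq0
\]
is a computable number.

For $s>-1$ consider the source $Q_s(x)=(1+s\,\mathbf{1}\{x=x_0\})/(K+s)$, which
has full support. For the pair $(Q_s,d)$ we have
\begin{equation}\label{eq:line}
  c(y)-c(y_0)=\frac{g(y)-s\,h(y)}{K+s}.
\end{equation}
If $s<s^*$, then \eqref{eq:line} is positive for every $y\in\B$, so $\B$ contains
no best letter. If $s>s^*$, then \eqref{eq:line} is negative for some $y\in\B$,
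and it is non-negative for every $y\notin\B$ because $s>0$ and $h(y)\leq0$. So in
this case $\B$ contains every best letter. Lemma~\ref{lem:switch} applies with
$P_n=Q_{s^*+t_n}$ and $d_n=d$.
\end{proof}

For the Hamming distortion measure one can take $y_0=0$ and $x_0=1$. Then
$\B=\{1\}$ and $s^*=0$, so the $P_n$ are perturbations of the uniform source.

\begin{remark}
The hypothesis on $d$ cannot be dropped. If all rates are zero, then for the
uniform source the least possible distortion is attained with $Y$ independent of
$X$. Any letter in the support of $Y$ then minimizes every row of $d$, and the
channel with this constant output is optimal for every instance. The bound on
$\alpha$ cannot be improved for $|\Y|=2$, since the channel with all entries
$\frac12$ is within distance $1$ of every channel.
\end{remark}

This completes the proof of the main results. The instances used so far have
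rate zero. In \cite[Lemma~4]{HB} the obstruction for a fixed source is stated on
a whole interval of distortion levels. The results above do not need this, but it
too can be obtained without calculating an optimizer. We keep from~\cite{HB} the
idea of competing copies of a reproduction letter. We use two more standard facts
\cite[Chapter~2]{Cover}: $I(X;Y)$ is convex in $W$ for fixed $P$, and
$I(X;f(Y))\leq I(X;Y)$ for every function $f$.

\begin{proposition}\label{prop:interval}
Let $|\Y|\geq3$ and let $P$ be a computable non-trivial source. There is a
computable sequence of normal distortion measures $d_n$, all with
$D_{\max}(P,d_n)=1$, such that for every $D\in[0,1]$ no sequence of channels
$W_n\in\Popt(P,d_n,D)$ is computable. For $D<1$ these instances have positive
rate.
\end{proposition}
\begin{proof}
With $p=P(0)\in(0,1)$ as before, put
\[
  d_n(x,y)=
  \begin{cases}
    2\cdot\mathbf{1}\{x\neq0\}/(1-p),   & y=0,\\
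    \mathbf{1}\{x=0\}/p+\max(-t_n,0),   & y=1,\\
    \mathbf{1}\{x=0\}/p+\max(t_n,0),    & y\geq2.
  \end{cases}
\]
One of the two maxima is zero, so $d_n$ is normal and $D_{\max}=1$. A channel with
$I(X;Y)=0$ has distortion $\E[c(Y)]\geq1$, which proves the last claim.

Every optimal channel has distortion exactly $D$. Indeed, a channel with smaller
distortion has $I(X;Y)>0$. Mixing it with a small amount of a constant channel
then preserves the constraint and, by convexity, lowers $I(X;Y)$.

Now let $W_n$ be optimal. If $t_n>0$, replace all outputs $y\geq2$ by $1$. This
lowers the distortion by $t_n\Pr\{Y\geq2\}$ and does not increase $I(X;Y)$. The
new channel is again optimal, so it also has distortion $D$, and
$\Pr\{Y\geq2\}=0$. If $t_n<0$, replacing the output $1$ by $2$ shows in the same
way that $\Pr\{Y=1\}=0$. Moreover,
\[
  2\Pr\{Y=0\mid X\neq0\}\leq\E[d_n(X,Y)]\leq1.
\]
Therefore
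\[
  u_n=\Pr\{Y=1\mid X\neq0\}=\frac{1}{1-p}\sum_{x\neq0}P(x)W_n(1|x)
\]
is $0$ if $t_n<0$ and at least $\frac12$ if $t_n>0$. By Lemma~\ref{lem:sign},
$(u_n)$ is not computable, so neither is $(W_n)$.
\end{proof}

\section{Conclusion}

The non-computability found by Huffmann and Boche is already present in the
choice of a smallest entry from a finite list of computable real numbers. An
optimal test channel at $D_{\max}$ makes this choice for the list of expected
distortions $c(y)$. Fixing a non-trivial source, or a distortion measure that
admits a positive rate, leaves enough freedom to move this list through a tie.

As in~\cite{HB}, the results concern a single procedure for infinitely many
instances whose data are given by approximations. They make no claim about exactly
given rational data, or about channels that are only required to have nearly
optimal rate and distortion.

\begin{thebibliography}{9}

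\bibitem{Berger}
T.~Berger, \emph{Rate Distortion Theory: A Mathematical Basis for Data
Compression}. Prentice-Hall, 1971.

\bibitem{Cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed.
Wiley, 2006.

\bibitem{Blahut}
R.~E. Blahut, ``Computation of channel capacity and rate-distortion functions,''
\emph{IEEE Trans. Inf. Theory}, vol.~18, no.~4, pp.~460--473, 1972.

\bibitem{BSP}
H.~Boche, R.~F. Schaefer, and H.~V. Poor, ``Algorithmic computability and
approximability of capacity-achieving input distributions,'' \emph{IEEE Trans.
Inf. Theory}, vol.~69, no.~9, pp.~5449--5462, 2023.

\bibitem{LBK}
Y.~Lee, H.~Boche, and G.~Kutyniok, ``Computability of optimizers,'' \emph{IEEE
Trans. Inf. Theory}, vol.~70, no.~4, pp.~2967--2983, 2024.

\bibitem{HB}
J.~E.~W. Huffmann and H.~Boche, ``Computability of the optimizer for rate
distortion functions,'' arXiv:2511.09412, 2025.

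\bibitem{Kleene}
S.~C. Kleene, \emph{Introduction to Metamathematics}. North-Holland, 1952.

\bibitem{CC}
Viktor Chernov and Vladimir Chernov, ``Conditions when the problems of linear
programming are algorithmically unsolvable,'' arXiv:2311.06687, 2023.

\bibitem{PR}
M.~B. Pour-El and J.~I. Richards, \emph{Computability in Analysis and Physics}.
Springer, 1989.

\end{thebibliography}
\end{document}
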